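\documentclass{amsart}

\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[Controllability range of the Fibonacci control system]{The range of local controllability of the full-rotation Fibonacci control system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Loreti and Vellucci proved that the full-rotation configurations of a Fibonacci manipulator with angle $\omega=2\pi d/p$ cover a neighborhood of the origin if the scaling ratio $q$ exceeds the Golden Mean $\varphi$ by at most a quantity of order $1/p$. We show that, for every $\omega\in(0,\pi)$, the true range of $\log(q/\varphi)$ has order $\omega\log(2\pi/\omega)$. As $\omega\to0$ we locate the transition to within $\omega^2\log(1/\omega)$ and compute its limiting profile. In general there is no exact threshold: the controllable ratios fail to form an interval for a positive proportion of the angles $2\pi/p$, and for some angles they have infinitely many components. We also obtain the small-angle profiles for binary expansions in complex bases and for zeros of power series with coefficients $0$ and $1$.
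\end{abstract}

\maketitle

\section{Introduction}

This paper studies how fast the links of a Fibonacci manipulator may shrink if its full-rotation configurations are to cover a neighborhood of the base. The device was introduced by Lai, Loreti and Vellucci \cite{LLV}. Its $j$-th link has length $u_jf_jq^{-j}$, where $u_j\in\{0,1\}$ is a control, $f_0=f_1=1$, $f_{j+2}=f_{j+1}+f_j$, and $q>\varphi=(1+\sqrt5)/2$. When every junction is turned by the angle $\omega\in(0,\pi)$, the end effector ranges over
$$R_\infty(z):=\Big\{\sum_{j=0}^\infty u_j\frac{f_j}{z^j}\ \Big|\ u_j\in\{0,1\}\Big\},\qquad z=qe^{i\omega}.$$
The local controllability theorem of \cite{LLV} is proved by showing that $0\in\Int R_\infty(z)$ when $\omega=2\pi d/p$ and $q\le q(p)$. The closed formula given there for $q(p)$ implies
\begin{equation}\label{qp}
\log\frac{q(p)}{\varphi}\sim\frac1p\log\Big(1+\frac{\varphi}{\sqrt5}\Big)\qquad(p\to\infty).
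\end{equation}
We ask how far this range can be extended, and whether it ends at a threshold at all.

Without the Fibonacci numbers this is a question on expansions in complex bases. Dar\'oczy and K\'atai \cite{DK}, and then Komornik and Loreti \cite{KL}, proved that
$$J(w):=\Big\{\sum_{j=0}^\infty u_jw^j\ \Big|\ u_j\in\{0,1\}\Big\}$$
contains a disc about $0$ if $\omega=\arg w\in(0,\pi)$ is fixed and $|w|$ is close enough to $1$. According to Hare and Sidorov \cite[Remark 1.3]{HS}, the proof in \cite{DK} uses a condition of the form $1-|w|<C\omega$. It is shown in \cite{HS} that $J(w)$ has interior points for non-real $w$ with $2^{-1/4}\le|w|<1$, but the origin need not be one of them. Lai studied the convex hull for rational angles \cite{Lai12} and the Fibonacci system with real ratio \cite{Lai15}.

The problem is also related to the zeros of series with coefficients $0$ and $1$. Odlyzko and Poonen \cite{OP} showed that these can approach $1$ tangentially to the real axis. For the convex version, with coefficients in an interval, we refer to \cite{Sol94} and \cite{BBBP}.

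We borrow three ideas. Lemma \ref{lround} is a variant of the rounding scheme of G\"unt\"urk \cite{Gun}, also used in \cite{DJK} and \cite[Theorem 3.3]{HS}. Lemma \ref{lsupport} is the usual supporting line argument for the convex problem. The principle that the parameter plane resembles the attractor near a zero of a distinguished series, which underlies Theorem \ref{tswitch}(ii), comes from \cite{Sol05}; see also \cite{CKW}.

\subsection{Summary of the main results}
Theorem \ref{trange} shows that the order of the range depends only on the size of $\omega$, and not on its denominator. For $\omega=2\pi/p$ the right-hand side of \eqref{qp} can be replaced by $(2+o(1))(\log p)/p$, and the constant $2$ is optimal.

Theorem \ref{tprofile} describes, for small angles, the narrow window in which controllability is lost. The limiting boundary is an explicit periodic curve built from $t\log t$. Theorem \ref{tswitch} shows that a manipulator can lose controllability and regain it as $q$ increases, and that for some angles this happens infinitely many times. Theorem \ref{tbases} gives the analogous profiles for $J(w)$ and for the zeros studied in \cite{OP}.

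Our positive results pass to the whole workspace of \cite{LLV}, where the rotations are controlled too. Our negative results concern full rotation only.

\subsection{Plan of the paper}
The theorems are stated in Section \ref{smodel}. Section \ref{sweighted} gives inner and outer estimates for the reachable set, and Section \ref{slocal} computes its limiting shape near the negative real axis. Section \ref{sproofs} treats the Fibonacci system and Section \ref{sbases} treats complex bases.

\section{The full-rotation model}\label{smodel}

For $\omega\in(0,\pi)$ define the set of \emph{controllable ratios}
$$\cC(\omega):=\{q>\varphi\mid 0\in\Int R_\infty(qe^{i\omega})\}.$$
Throughout the paper
$$\eps:=\log(q/\varphi),\qquad \tau:=\eps-i\omega,\qquad w^s:=e^{-s\tau}\quad(s\in\RR),\qquad w:=w^1.$$
The tail sums $\sum_{j\ge k}w^j$ lie on the spiral $s\mapsto w^s/(1-w)$. We record where this spiral crosses the negative axis by setting
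\begin{equation}\label{numu}
\nu:=\frac{\pi+\Arg(1-w)}{\omega},\qquad \mu:=\frac{e^{-\eps\nu}}{|1-w|},\qquad\text{so that}\quad \frac{w^\nu}{1-w}=-\mu .
\end{equation}
Roughly, $\mu$ measures how far the arm can reach backwards. It will be compared with
$$\kappa_0:=1-\varphi^{-4}=0.854\ldots,$$
the smallest ratio between $f_j$ and its Binet approximation, attained at $j=1$. We shall see that for $\omega\le1$ the equation $\mu=\kappa_0$ has a unique solution $q=q_*(\omega)$.

\begin{theorem}\label{trange}
\textup{(i)} There is $c>0$ such that, for all $\omega\in(0,\pi)$ and $q>\varphi$,
$$\eps\le c\,\omega\log\frac{2\pi}{\omega}\ \Rightarrow\ q\in\cC(\omega),\qquad
\eps\ge c^{-1}\omega\log\frac{2\pi}{\omega}\ \Rightarrow\ q\notin\cC(\omega).$$
\textup{(ii)} For all sufficiently small $\omega$,
$$\big(\varphi,\ q_*-\omega^2\log(1/\omega)\big]\subset\cC(\omega)\subset\big(\varphi,\ q_*+\omega^2\log(1/\omega)\big].$$
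Moreover, as $\omega\to0$,
\begin{equation}\label{qstar}
\log\frac{q_*(\omega)}{\varphi}=\frac{\omega}{\pi}\Big(\log\frac1\omega-\log\log\frac1\omega+\log\frac{e\pi}{\kappa_0}+o(1)\Big).
\end{equation}
\end{theorem}

For $0<\kappa\le1$, let $F_\kappa$ be the continuous $1$-periodic function given by
\begin{equation}\label{Fdef}
F_\kappa(T):=\begin{cases}
T\log\dfrac{1-\kappa}{T}&\text{if }0<T\le1-\kappa,\\[2mm]
(1-T)\log\dfrac{1-T}{\kappa}&\text{if }1-\kappa<T<1,
\end{cases}
\end{equation}
and $F_\kappa(0)=0$. Note that $|F_\kappa|\le1/e$. Put
$$\sigma_\kappa:=\frac1\eps\log\frac\mu\kappa,\qquad \Delta_\kappa:=\sigma_\kappa-F_\kappa(\sigma_\kappa+\nu).$$

\begin{theorem}\label{tprofile}
For every $\eta>0$ there is $\omega_0>0$ such that, for all $\omega\in(0,\omega_0)$ and all $q>\varphi$,
$$\Delta_{\kappa_0}\ge\eta\ \Rightarrow\ q\in\cC(\omega),\qquad \Delta_{\kappa_0}\le-\eta\ \Rightarrow\ q\notin\cC(\omega).$$
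\end{theorem}

The next result shows that the window in Theorem \ref{trange}(ii) cannot be reduced to a point.

\begin{theorem}\label{tswitch}
\textup{(i)} The integers $p$ for which $\cC(2\pi/p)$ is not an interval have lower density at least $e^{-2}$.

\textup{(ii)} There are angles $\omega_k\sim\pi/k$ such that $\cC(\omega_k)$ has infinitely many connected components for every large $k$. Among the angles $2\pi d/p$, the number of components has no finite upper bound.
\end{theorem}

The proofs of Theorems \ref{trange}--\ref{tswitch} are given in Section \ref{sproofs}. For ordinary expansions a different profile appears, namely
$$G(T):=\min\{s\log(s/2)\mid s\ge0,\ s+T\in\ZZ\}\in[-2/e,0].$$

\begin{theorem}\label{tbases}
For every $\eta>0$ there is $\omega_0>0$ such that the following hold for all $w=e^{-\eps+i\omega}$ with $\eps>0$ and $0<\omega<\omega_0$.

\textup{(i)} If $\Delta_1\ge\eta$, then $w$ is a zero of some series $1+\sum_{j\ge1}u_jx^j$ with $u_j\in\{0,1\}$. If $\Delta_1\le-\eta$, it is not.

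\textup{(ii)} If $\sigma_1\ge G(\sigma_1+\nu)+\eta$, then $0\in\Int J(w)$. If $\sigma_1\le G(\sigma_1+\nu)-\eta$, then $0\notin\Int J(w)$.
\end{theorem}

\begin{remark}
By Theorem \ref{tbases}(ii), the proof of Theorem \ref{trange} applies to the property $0\in\Int J(w)$, with $\kappa_0$ replaced by $1$. The transition is therefore at $1-|w|\sim(\omega/\pi)\log(1/\omega)$. The Fibonacci system remains controllable on an additional range of $\eps$, of length asymptotic to $(\omega/\pi)\log(1/\kappa_0)$.
\end{remark}

\section{A weighted control system}\label{sweighted}

A \emph{weight sequence} is a real sequence $(\gamma_j)_{j\ge0}$ with $|\gamma_j-1|\le2^{-j-1}$. Its shifts $(\gamma_{n+j})_{j\ge0}$ are again weight sequences. We study the compact sets
$$K_n:=\Big\{\sum_{j\ge n}u_j\gamma_jw^j\ \Big|\ u_j\in\{0,1\}\Big\}.$$
For $\gamma_j\equiv1$ we have $K_0=J(w)$. For the \emph{Fibonacci weights} $\gamma_j=1-(-\varphi^{-2})^{j+1}$, Binet's formula shows that $(\varphi/\sqrt5)K_0$ is the complex conjugate of $R_\infty(z)$.

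Set
$$a:=\eps/\omega,\qquad \delta:=|\tau|,\qquad n_0:=\lceil1/\omega\rceil,\qquad P(x):=(\re x,\ a\im x).$$
For $x\ne0$ we also use the spiral coordinate
$$\Psi(x):=\arg x+a^{-1}\log|x|\in\RR/2\pi\ZZ,$$
whose level sets are the spirals $\{w^sx\mid s\in\RR\}$.

Asymptotic statements refer to an arbitrary sequence of parameters $(\eps,\omega)$ with $\omega\to0$. Weights and digits may vary along the sequence, so all estimates are uniform in them. To prove that a property holds eventually, we may pass to subsequences, as in a proof by contradiction. The sequence is called \emph{$\kappa$-critical} if $\mu\to\kappa\in(0,1]$.

\begin{lemma}\label{lpar}
\textup{(a)} If $a$ is bounded, then $\mu\to\infty$.

\textup{(b)} If $\liminf\mu>0$, then $a=O(\log(1/\omega))$. Hence $\delta^2=o(\omega)$ and $a\delta\to0$.

\textup{(c)} If $\mu$ is bounded, then $a\to\infty$ and $e^{1-\pi a}(1+1/\eps)=\mu+o(1)$.

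\textup{(d)} Along a $\kappa$-critical sequence,
$$\delta\sim\eps,\qquad \eps\nu=\pi a-1+o(1),\qquad e^{1-\pi a}\sim\kappa\eps,\qquad \eps P\Big(\frac1{1-w}\Big)\to(1,1).$$

\textup{(e)} If $\sigma_\kappa$ is bounded below, then $\eps\to0$ and $\liminf\mu\ge\kappa$. If it is bounded above, then $\limsup\mu\le\kappa$.
\end{lemma}

\begin{proof}
From $\pi/2<\nu\omega<\pi$ and $\sin\omega\le|1-w|\le\delta$ we get
\begin{equation}\label{mubounds}
e^{-\pi a}/\delta\le\mu\le e^{-\pi a/2}/\sin\omega .
\end{equation}
This gives (a), (b) and the first claim in (c).

If $\eps$ is bounded away from $0$, both $\mu$ and $e^{1-\pi a}(1+1/\eps)$ tend to $0$. If $\eps\to0$ and $a\to\infty$, then $|1-w|\sim\delta\sim\eps$ and
$$-\Arg(1-w)=\arctan\frac{\sin\omega}{e^\eps-\cos\omega}\sim\frac1a .$$
Thus $\eps\nu=\pi a-1+o(1)$ and $\mu\sim e^{1-\pi a}/\eps$. This proves (c) and the first three claims in (d). The fourth follows from $1/(1-w)=1/\tau+O(1)$, $\eps/\tau=(1+i/a)/(1+a^{-2})$ and $a\eps\to0$.

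If $\sigma_\kappa\ge-B$, then $\kappa e^{-B\eps}\le\mu$, and \eqref{mubounds} forces $\eps\to0$. This proves the first half of (e). For the second half, apply the first to the terms with $\mu\ge\kappa$ and use $\mu=\kappa e^{\eps\sigma_\kappa}$.
\end{proof}

\subsection{Reachable points}
The following algorithm replaces real digits by binary ones without changing the sum.

\begin{lemma}\label{lround}
Suppose that $1=\sum_{l=1}^m b_lw^l$ with real $b_l$, and that
$$\frac{\gamma_j}{\gamma_{j'}}\sum_{l}|b_l|\le1+2\eta\qquad\text{for all }j,j'\ge n.$$
If $y_n\in[0,1]$ and $y_j\in[\eta,1-\eta]$ for $j>n$, then $\sum_{j\ge n}y_j\gamma_jw^j\in K_n$.
\end{lemma}

\begin{proof}
For $j=n,n+1,\dots$ choose $u_j\in\{0,1\}$ and $r_j\in[-1/2,1/2]$ such that
$$u_j+r_j=y_j+\sum_{1\le l\le\min(m,j-n)}b_l\frac{\gamma_{j-l}}{\gamma_j}\,r_{j-l}.$$
This is possible because, by induction, the right-hand side lies in $[-1/2,3/2]$. Multiplying by $\gamma_jw^j$ and summing gives
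$$\sum_{j\ge n}(y_j-u_j)\gamma_jw^j=\Big(1-\sum_lb_lw^l\Big)\sum_{j\ge n}r_j\gamma_jw^j=0.$$
\end{proof}

Suitable relations come from a trinomial. Let $\beta>0$ be small, let $M=\lfloor1/\beta\rfloor$, and let $v=e^{-r+i\theta}$ with $0\le r\le\beta$ and $|\theta|\le\beta$. Then
\begin{equation}\label{trinomial}
1=e^{r}\,\frac{\sin((M+1)\theta)}{\sin M\theta}\,v-e^{(M+1)r}\,\frac{\sin\theta}{\sin M\theta}\,v^{M+1},
\end{equation}
with the limiting coefficients when $\theta=0$. Since $M|\theta|\le1$, we have $\sin\theta/\sin M\theta=O(\beta)$. The moduli of the two coefficients therefore add up to $1+O(\beta)$.

\begin{lemma}\label{lfill}
There is an absolute constant $A>1$ with the following property. If $\liminf\mu>0$, then eventually
$$\frac{y\,w^s}{1-w}\in\Int K_n\qquad\text{whenever } n\ge n_0,\quad s>n+1,\quad A\delta<y<1-A\delta .$$
\end{lemma}

\begin{proof}
Use \eqref{trinomial} with $v=w$ and $\beta=\delta$. Since $2^{-n_0}=o(\delta^2)$, Lemma \ref{lround} applies from any index $m\ge n_0$, with $\eta=(A-1)\delta$ and $A$ absolute. For integers $m\ge n$ and $0\le t\le1$ set
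$$V(m+t):=(1-t)\gamma_mw^m+\sum_{j>m}\gamma_jw^j .$$
Then $V$ is continuous on $[n,\infty)$, and $y'V(s)\in K_n$ for $y'\in[\eta,1-\eta]$. From $1-t(1-w)=w^t+O(\delta^2)$ we obtain
$$V(s)=\frac{w^s}{1-w}\big(1+O(\delta^2)\big).$$
Let $s>n+1$. By the intermediate value theorem there is $s'=s+O(\delta^2/\omega)=s+o(1)$ such that $V(s')$ is a positive multiple of $w^s/(1-w)$. The factor is $e^{-\eps(s'-s)}(1+O(\delta^2))=1+o(\delta)$. So the given point equals $y'V(s')$ with $y'\in[\eta,1-\eta]$, and it belongs to $K_n$. It is interior because $(y,s)\mapsto yw^s$ is an open map.
\end{proof}

\begin{corollary}\label{cfill}
Along a $\kappa$-critical sequence the following hold eventually.

\textup{(a)} There is an open interval $I$, with endpoints $O(1/a)$ and $\pi+(\log\kappa+o(1))/a$, such that $x\in\Int K_n$ whenever $n\ge n_0$, $0<|x|\le|w|^{n+1}$ and $\Psi(x)\in I$.

\textup{(b)} If $P(x)\to(-t,Y)$ with $t>0$ and $Y>t\log(t/\kappa)$, then $w^mx\in\Int K_{m+n_0}$ for all integers $m\ge0$.
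\end{corollary}

\begin{proof}
By \eqref{numu}, $yw^s/(1-w)=-\mu y\,w^{s-\nu}$. Its spiral coordinate is $\pi+a^{-1}\log(\mu y)$, and its modulus exceeds $|w|^s$ when $y>A\delta$. Thus (a) follows from Lemmas \ref{lfill} and \ref{lpar}(d). In (b) we can write $x$ in this form with $\eps(s-\nu)\to-Y/t$ and $y\to te^{-Y/t}/\kappa\in(0,1)$. As $s\sim\pi/\omega$, Lemma \ref{lfill} applies to $w^mx$.
\end{proof}

The same algorithm deals with angles that are not small.

\begin{proposition}\label{plarge}
For every $\omega_0\in(0,\pi)$ there is $\eps_0>0$ such that $0\in\Int K_0$ whenever $\omega_0\le\omega<\pi$ and $0<\eps\le\eps_0$.
\end{proposition}

\begin{proof}
Fix $\beta$ so small that the moduli of the coefficients in \eqref{trinomial} add up to at most $5/4$. By Dirichlet's theorem, some $m\omega$ with $1\le m\le\lceil2\pi/\beta\rceil$ lies within $\beta$ of $2\pi\ZZ$. For small $\eps$ we can thus take $v=w^m$ and apply Lemma \ref{lround} with $n=4$ and $\eta=1/4$. It shows that $K_0\supset w^4Z$, where
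$$Z:=\Big\{\sum_{j\ge0}t_jw^j\ \Big|\ \tfrac13\le t_j\le\tfrac23\Big\}.$$

Suppose that $0\notin\Int Z$. Since $Z$ is convex, some nonzero real-linear functional $\Lambda$ is nonnegative on it. Put $c_j=\Lambda(w^j)$, and normalize so that $|c_0|+|c_1|=1$. Then
$$\frac13\sum_j|c_j|\le\sum_jc_j=\frac{(1-2\re w)c_0+c_1}{|1-w|^2}=O_{\omega_0}(1).$$
Also $c_{j+2}=2(\re w)c_{j+1}-|w|^2c_j$. If this happened for arbitrarily small $\eps$, a subsequential limit would be a nonzero, absolutely summable solution of $c_{j+2}=2(\cos\omega')c_{j+1}-c_j$ for some real $\omega'$. No such solution exists, as both characteristic roots have modulus $1$.
\end{proof}

\subsection{Unreachable points}

\begin{lemma}\label{lsupport}
Suppose that $\mu$ is bounded. Let $x=\sum_{j\ge0}u_j\gamma_jw^j\in K_0$ and $P(x)=(X,Y)$.

\textup{(a)} Fix $\lambda\in\RR$. If $\lambda\ge0$, or if $u_j=0$ for all $j\le\pi/(2\omega)$, then
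$$Y+\lambda X\ge-\mu e^{\lambda-1}-o(1).$$

\textup{(b)} If $x=|x|e^{i\vartheta}$ with $\vartheta\le\pi+1/a$, then $|x|e^{a(\vartheta-\pi)}\le\mu+o(1)$.
\end{lemma}

\begin{proof}
Let $\theta\in\RR$ be such that $u_j=0$ whenever $j\omega<\theta-\pi$. The terms with $\theta-\pi\le j\omega\le\theta$ contribute nonpositively to $\im(e^{-i\theta}x)$. For the later terms we use $\sin t\le t$. With $t_j=a(j\omega-\theta)$, this gives
$$a\im(e^{-i\theta}x)\le e^{-a\theta}\sum_{t_j>0}\gamma_jt_je^{-t_j}\le e^{-a\theta}\Big(\frac1\eps+1\Big)=(\mu+o(1))\,e^{a(\pi-\theta)-1}.$$
The second inequality holds because the $t_j$ have spacing $\eps$, the function $te^{-t}$ is unimodal with integral $1$ and maximum $1/e$, and $\sum|\gamma_j-1|\le1$. The equality is Lemma \ref{lpar}(c). Now take $\theta=\pi-\arctan(\lambda/a)$ for (a) and $\theta=\vartheta-1/a$ for (b), and recall that $a\to\infty$.
\end{proof}

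\begin{lemma}\label{lgap}
Let $0<\kappa<\kappa'\le1$ and $\limsup\mu\le\kappa$. There is $B=B(\kappa,\kappa')$ such that eventually every sum $x=\sum_{j\ge n}u_j\gamma_jw^j$ with $u_n=1$ and $\gamma_n\ge\kappa'$ satisfies
$$x\ne0,\qquad \Psi(x)\in[-B/a,\ \pi].$$
\end{lemma}

\begin{proof}
Dividing by $w^n$ and shifting the weights, we may assume $n=0$. Put $c=(\kappa'-\kappa)/2$. Lemma \ref{lsupport}(a), applied to $x-\gamma_0$ with $\lambda=1$, gives $\re x+a\im x\ge c$ eventually. So $x=|x|e^{i\vartheta}\neq0$ with $-1/a<\vartheta<\pi$. On this range $\cos\vartheta+a\sin\vartheta\le e^{1+a\vartheta}$, whence $|x|e^{a\vartheta}\ge c/e$. By Lemma \ref{lsupport}(b), eventually $|x|e^{a\vartheta}\le e^{\pi a}$. Taking logarithms proves the claim.
\end{proof}

\section{The reachable set near the negative axis}\label{slocal}

\subsection{The limiting shape}
Let $h(t)=-t\log t$, with $h(0)=0$, and let $H$ be the $1$-periodic extension of $h|_{[0,1]}$. Both $h(t)$ and $h(1-t)$ are concave on $[0,1]$ and vanish at $0$. Hence $H$ is subadditive on $\RR$. Moreover $h(t)\le1-t$, and so $H(-t)\le t$ for $t\ge0$.

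We shall use the formula
\begin{equation}\label{Fmin}
F_\kappa(T)=\min_{t\ge0}\Big(H(T+t)+t\log\frac t\kappa\Big).
\end{equation}
To check it, let $0\le T<1$. The derivative in $t$ is $\log\big(t/(\kappa\{T+t\})\big)$, where braces denote the fractional part. It is positive for $t>1-T$ and nondecreasing on $(0,1-T)$. The minimum is thus attained at $t=\kappa T/(1-\kappa)$ if $T<1-\kappa$, and at $t=1-T$ otherwise. Substitution gives \eqref{Fdef}.

\begin{proposition}\label{pshape}
Consider a $\kappa$-critical sequence and integers $k$ with $|k-\nu|\le1$. Write
$$x=\frac{w^k}{1-w}-w^k\xi,\qquad P(\xi)=(T,Y).$$

\textup{(a)} If $x\in K_0$, then $Y\ge F_\kappa(T)-o(1)$.

\textup{(b)} If $(T,Y)\to(T_0,Y_0)$ with $Y_0>F_\kappa(T_0)$, then eventually $x\in\Int K_1$.

\textup{(c)} If $\kappa<1$ and $x=\sum_{j\ge k}\gamma_jw^j$, then eventually every binary expansion $x=\sum_{j\ge0}u_j\gamma_jw^j$ has $u_j=0$ for all $j<k$.
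\end{proposition}

\begin{proof}
(a) Take an expansion of $x$ and compare it with $0^k1^\infty$. The two differ at the positions $k+j$, $j\in D$, where
$$D:=\{-k\le j<0\mid u_{k+j}=1\}\cup\{j\ge0\mid u_{k+j}=0\}.$$
Define
$$\zeta_j:=\begin{cases}w^j&\text{if }j\ge0,\\ -w^j&\text{if }-1/\eps\le j<0,\\ -\gamma_{k+j}w^j&\text{if }-k\le j<-1/\eps,\end{cases}\qquad (X_j,Y_j):=P(\zeta_j).$$
Since $k-1/\eps\ge1/\omega$ eventually, the omitted weights are negligible:
\begin{equation}\label{flips}
\sum_{j\in D}\zeta_j=\xi+O(2^{-1/\omega}).
\end{equation}

We claim that, uniformly for $-k\le j\le\pi/(2\omega)$,
\begin{equation}\label{single}
Y_j\ge0,\qquad H(X_j)\le(1+o(1))Y_j .
\end{equation}
If $0\le\theta=j\omega\le\pi/2$, then $X_j=e^{-a\theta}\cos\theta\in[0,1]$ and
$$H(X_j)=e^{-a\theta}\big(a\theta\cos\theta+h(\cos\theta)\big)\le e^{-a\theta}(a+1)\sin\theta=(1+1/a)Y_j.$$
If $j<0$ and $y=\eps|j|\le1$, then $-X_j=e^y\cos(y/a)\in[1,e^y]$ and $Y_j=e^ya\sin(y/a)$. Hence
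$$H(X_j)\le e^y-1\le ye^y=(1+o(1))Y_j .$$
If $j<-1/\eps$, then $1/a<|j|\omega\le\pi-(1+o(1))/a$ by Lemma \ref{lpar}(d). Thus $Y_j\ge e/2-o(1)>1$, which exceeds $\max H$. This proves \eqref{single}.

Let $(X',Y')$ be the sum of $(X_j,Y_j)$ over $j\in D$ with $j\le\pi/(2\omega)$, and let $(X'',Y'')$ be the sum over the rest of $D$. By \eqref{flips}, $T=X'+X''+o(1)$ and $Y=Y'+Y''+o(1)$. Subadditivity and Lemma \ref{lsupport}(a) give, for every fixed $\lambda\in\RR$,
$$0\le H(X')\le(1+o(1))Y',\qquad Y''+\lambda X''\ge-\kappa e^{\lambda-1}-o(1).$$
We may assume that $Y$ is bounded above. Taking $\lambda=0,\pm1$ shows that $Y'$, $Y''$ and $X''$ are bounded. Pass to a subsequence on which these three quantities and $T \bmod 1$ converge, and denote the limits by the same letters.

Letting $\lambda\to-\infty$ shows that $t:=-X''\ge0$. Optimizing in $\lambda$ gives $Y''\ge t\log(t/\kappa)$. Therefore, in the limit,
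\begin{equation}\label{limit}
Y=Y'+Y''\ge H(T+t)+t\log\frac t\kappa\ge F_\kappa(T).
\end{equation}

(b) By \eqref{Fmin} and continuity there is $t>0$ such that $T_0+t=m+\rho$, with $m\in\ZZ$ and $0<\rho<1$, and
$$Y_0>h(\rho)+t\log(t/\kappa).$$
Let $D$ consist of $\lfloor\eps^{-1}\log(1/\rho)\rfloor$, together with $0,\dots,m-1$ if $m>0$, or with $m,\dots,-1$ if $m<0$. Then $P(\sum_{j\in D}\zeta_j)\to(m+\rho,h(\rho))$, and eventually $\max D<n_0$.

Let $x'\in K_1$ be the sum obtained from $0^k1^\infty$ by changing the digits at the positions $k+D$. All its digits from position $k+n_0$ on equal $1$, so $x'-K_{k+n_0}\subset K_1$. Moreover $x=x'-w^kr$ with $P(r)\to(-t,Y_0-h(\rho))$. Corollary \ref{cfill}(b) gives $w^kr\in\Int K_{k+n_0}$, as required.

(c) Here $\xi=O(2^{-k})$, so $(T,Y)\to(0,0)$. Use the notation of (a), and suppose that $D$ contains a negative index. As $\kappa<1$, the expression $H(t)+t\log(t/\kappa)$ is positive for every $t>0$. Thus \eqref{limit} forces $t=0$, and then $X'\to0$ and $Y'\to0$. In particular, $D$ eventually has no index below $-1/\eps$.

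Let $D_0=\{j\in D\mid\eps|j|\le1\}$ and $N=\sum_{j\in D_0}|j|\ge1$. On $D_0$ we have $Y_j\ge\eps|j|/3$, so $\eps N\to0$. For $1/\eps<j\le\pi/(2\omega)$ we have $0\le X_j\le Y_j$. It follows that $\sum_{j\in D_0}X_j\to0$.

For $j\in D_0$, write $\zeta_j=\pm1-\tau\int_{I_j}w^s\,ds$, where $I_j\subset[-N,N]$ is the interval between $0$ and $j$. Summing, we get
$$\sum_{j\in D_0}\zeta_j=m-\tau S,\qquad m\in\ZZ,\quad |S|\sim N,\quad |\Arg S|\le N\omega=o(1/a).$$
Since $\tau S\to0$, eventually $m=0$. Now \eqref{flips} gives
$$r:=\sum_{j\in D,\ j>1/\eps}w^j=\tau S+O(2^{-1/\omega}).$$
Hence $r\ne0$ and $\Psi(r)=L/a$, where $L=\log(\eps N)-1+o(1)\to-\infty$. On the other hand, Lemma \ref{lpar}(d) gives
$$L\ge\log\eps-1+o(1)=-\pi a+\log(1/\kappa)+o(1)>-\pi a .$$
So for each fixed $B$, eventually $\Psi(r)\in(-\pi,-B/a)$. This contradicts Lemma \ref{lgap} with constant weights and $\kappa'=1$.
\end{proof}

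\subsection{Closed configurations}
We next decide when a first link of relative length $\kappa$ can be cancelled by the later links. Along a $\kappa$-critical sequence, put $\sigma=\sigma_\kappa$, so that $\sigma\eps\to0$. By \eqref{numu}, the point $x=-\kappa$ corresponds in Proposition \ref{pshape} to
$$\xi_\kappa=\frac{1-e^{-\sigma\eps}}{1-w}+e^{-\sigma\eps}\,\frac{1-w^{\nu-k}}{1-w}.$$
The last fraction is $\nu-k+O(\delta)$. Lemma \ref{lpar}(b),(d) therefore gives
\begin{equation}\label{target}
P(\xi_\kappa)=\big((1+o(1))\sigma+\nu-k+o(1),\ \ (1+o(1))\sigma+o(1)\big).
\end{equation}

\begin{proposition}\label{pclose}
Fix $\kappa\in(0,1]$ and $\eta>0$, and consider any sequence with $\omega\to0$. If $\Delta_\kappa\le-\eta$, then eventually $-\kappa\notin K_1$. If $\Delta_\kappa\ge\eta$, then eventually $-\kappa\in\Int K_1$.
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_\kappa$. Suppose that $\Delta_\kappa\le-\eta$ and $-\kappa\in K_1$. Then $\sigma$ is bounded above, so $\limsup\mu\le\kappa$. Lemma \ref{lsupport}(a) with $\lambda=1$ gives $\mu\ge\kappa-o(1)$. The sequence is thus $\kappa$-critical. Proposition \ref{pshape}(a) and \eqref{target} show first that $\sigma$ is bounded, and then that $\Delta_\kappa\ge-o(1)$. This is a contradiction.

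Now let $\Delta_\kappa\ge\eta$. Then $\sigma$ is bounded below, $\eps\to0$ and $\liminf\mu\ge\kappa$. If $\sigma$ is bounded, the sequence is $\kappa$-critical. We may then assume that $\sigma$ and $\nu-k$ converge, and conclude by \eqref{target} and Proposition \ref{pshape}(b).

It remains to treat $\sigma\to+\infty$. In this case $\kappa/\mu=e^{-\sigma\eps}<1-A\delta$ eventually, because $\delta\le2\eps$ when $a\ge1$, while $\mu\to\infty$ when $a\le1$. For every integer $l\ge0$,
$$-\kappa=\frac{y_l\,w^{\nu+2\pi l/\omega}}{1-w},\qquad y_l:=\frac\kappa\mu\,e^{2\pi al}.$$
If $y_0>A\delta$, apply Lemma \ref{lfill} with $l=0$, noting that $\nu>n_0+1$. Otherwise
$$e^{\pi a/2}\le\frac1{\mu|1-w|}\le\frac{A\delta}{\kappa|1-w|}=O(1).$$
The first $y_l$ exceeding $A\delta$ is then $O(\delta)$, and Lemma \ref{lfill} applies with this $l$.
\end{proof}

\section{Local controllability of the Fibonacci system}\label{sproofs}

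In this section $(\gamma_j)$ denotes the Fibonacci weights. We have $\gamma_1=\kappa_0$, while $\gamma_n\ge\kappa':=1-\varphi^{-8}>\kappa_0$ for all $n\ne1$. Write $K_n'$ for the sets associated with the shifted weights $(\gamma_{j+1})$. The sums with $u_0=0$ and $u_1=1$ form the compact set
$$E:=w(\kappa_0+K_1')\subset K_0 .$$
If $\limsup\mu\le\kappa_0$, Lemma \ref{lgap} shows that $K_0\setminus E$ eventually misses the spiral $\Psi=-\pi/2$. This spiral accumulates at $0$. So along such a sequence, eventually
\begin{equation}\label{onlyE}
0\notin E\ \Rightarrow\ q\notin\cC(\omega).
\end{equation}

\subsection{Proof of Theorem \ref{tprofile}}
It suffices to argue along a sequence with $\omega\to0$. If $\Delta_{\kappa_0}\ge\eta$, Proposition \ref{pclose} gives $0\in\Int E$ eventually. If $\Delta_{\kappa_0}\le-\eta$, it gives $0\notin E$ eventually. In the second case $\limsup\mu\le\kappa_0$ by Lemma \ref{lpar}(e), and \eqref{onlyE} applies. \qed

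\subsection{Proof of Theorem \ref{trange}}
The number $w/(1-w)$ has positive imaginary part and real part greater than $-1/2$. Hence, for $\omega\le1$,
\begin{equation}\label{monotone}
\partial_\eps\log\mu=-\nu-a\im\frac w{1-w}-\re\frac w{1-w}<-\frac{\pi}{2\omega}+\frac12<-\frac1\omega .
\end{equation}
As $\eps\to0$, $\mu$ tends to $1/(2\sin(\omega/2))>1$. So $q_*=\varphi e^{\eps_*}$ exists and is unique. At $q=q_*$, Lemma \ref{lpar}(d) gives $\pi a\,e^{\pi a}\sim e\pi/(\kappa_0\omega)$, and \eqref{qstar} follows.

By \eqref{monotone},
\begin{equation}\label{window}
|\sigma_{\kappa_0}|\le1\ \Rightarrow\ |\eps-\eps_*|\le\omega\eps,
\end{equation}
and in that case $|q-q_*|\le(\varphi/\pi+o(1))\,\omega^2\log(1/\omega)$. Outside the window in (ii) we therefore have $\sigma_{\kappa_0}>1$ for $q<q_*$, and $\sigma_{\kappa_0}<-1$ for $q>q_*$. Theorem \ref{tprofile} with $\eta=1/4$ proves (ii).

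For small $\omega$, part (i) follows from (ii). For the remaining angles, the first implication follows from Proposition \ref{plarge}. For the second, note that $K_0$ is covered by $2^n$ discs of radius $O(|w|^n)$, so it has zero area when $\eps>\frac12\log2$. \qed

\subsection{Proof of Theorem \ref{tswitch}(i)}
Let $\nu_*$ be the value of $\nu$ at $q=q_*$. We first show that $\nu_*$ is equidistributed modulo $1$ along the angles $2\pi/p$. Put $g=\pi/\omega-\nu=-\Arg(1-w)/\omega$. Along any $\kappa_0$-critical sequence, Lemma \ref{lpar}(d) gives $g\sim1/\eps$ and
$$\partial_\eps g=-\frac1\omega\im\frac w{1-w}\sim-\frac1{\eps^2},\qquad
\partial_\omega g=\frac1\omega\Big(\re\frac w{1-w}-g\Big)=o\Big(\frac1{\eps\omega}\Big).$$
Since $\log\mu=-\pi\eps/\omega+\eps g-\log|1-w|$, we obtain $\partial_\eps\log\mu\sim-\pi/\omega$ and $\partial_\omega\log\mu\sim\pi\eps/\omega^2$. On the curve $\mu=\kappa_0$ we thus have $d\eps/d\omega\sim\eps/\omega$ and $dg/d\omega\sim-1/(\eps\omega)$. In the real variable $p=2\pi/\omega$ this reads
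$$\frac{dg}{dp}\sim\frac1{2\pi a}\sim\frac1{2\log p}.$$
An interval of $p$ on which $g$ increases by $1$ has length asymptotic to $2\log p$, which tends to infinity and is $o(p)$. The derivative is asymptotically constant on such an interval. Hence $g$ is equidistributed modulo $1$ along both the even and the odd integers, and so is $\nu_*=p/2-g$.

By \eqref{monotone}, for each $s\in[-1,1]$ there is exactly one $q$ with $\sigma_{\kappa_0}=s$, and this $q$ decreases as $s$ increases. At these ratios, \eqref{window} and the estimate for $\partial_\eps g$ give $\nu=\nu_*+O(\omega/\eps)=\nu_*+o(1)$.

Let $T_1=-\kappa_0e^{-2}$ and $T_2=(1-\kappa_0)e^{-2}$. By \eqref{Fdef}, $F_{\kappa_0}(T_l)=2T_l$ for $l=1,2$. Suppose that $\nu_*\equiv b\pmod1$, with $b$ in a fixed compact subinterval of $(-T_2,-T_1)$. Let $q_l$ be the ratio at which $\sigma_{\kappa_0}=T_l-b$. Then $q_2<q_1$, and at $q_l$
$$\Delta_{\kappa_0}=-T_l-b+o(1).$$
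For large $p$, Theorem \ref{tprofile} gives $q_1\in\cC(\omega)$ and $q_2\notin\cC(\omega)$. Since $\cC(\omega)$ contains all ratios close to $\varphi$, it is not an interval. Finally, $(-T_2,-T_1)$ has length $e^{-2}$. \qed

\subsection{Proof of Theorem \ref{tswitch}(ii)}
On the unit disc consider the nonconstant holomorphic function
$$\Phi_k(w):=\kappa_0+\sum_{j\ge k}\gamma_{j+1}w^j=\kappa_0+\frac{w^k}{1-w}\big(1+\rho_k(w)\big),$$
where $\rho_k$ is holomorphic and uniformly $O(2^{-k})$. It vanishes at $w=e^{-\tau}$ if
$$k\tau=-i\pi-\log\kappa_0-\Log(1-w)+\Log(1+\rho_k(w)).$$
On the disc $|k\tau-\log k|\le\frac12\log k$, the right-hand side is $\log k+O(\log\log k)$. For large $k$, Brouwer's theorem therefore gives a zero $w_k=e^{-\eps_k+i\omega_k}$ of $\Phi_k$. Taking imaginary parts shows that $\omega_k\asymp1/k$ and $\nu=k+o(1)$. Taking real parts then shows that $\mu\to\kappa_0$. So $(w_k)$ is $\kappa_0$-critical, and $\omega_k\sim\pi/k$.

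Apply Proposition \ref{pshape}(c) with the shifted weights. For large $k$, every binary solution of
\begin{equation}\label{closing}
\kappa_0+\sum_{j\ge1}u_j\gamma_{j+1}w^j=0
\end{equation}
at $w=w_k$ has $u_1=\dots=u_{k-1}=0$. The digit sequences violating this condition form a compact set. Hence the same conclusion holds for all $w$ in a neighborhood $U_k$ of $w_k$.

Shrink the $U_k$ so that $|\Phi_k(w)|\le|w|^{k+1}$ on $U_k$, and so that every sequence of points chosen from the $U_k$ is $\kappa_0$-critical with $\omega\sim\pi/k$. For large $k$, the conclusions of Corollary \ref{cfill}(a), Lemma \ref{lgap} and \eqref{onlyE} then hold throughout $U_k$. Fix such a $k$, and let $w\in U_k$ with $\Phi_k(w)\ne0$.

\begin{enumerate}
\item If $\Psi(\Phi_k(w))\in(\pi/4,3\pi/4)$, then $\Phi_k(w)\in\Int K_k'$ by Corollary \ref{cfill}(a). Since $w(\Phi_k(w)-K_k')\subset E$, we get $q\in\cC(\omega)$.
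\item If $\Psi(\Phi_k(w))\in(-3\pi/4,-\pi/4)$, then $\Phi_k(w)\notin K_k'$ by Lemma \ref{lgap}. A solution of \eqref{closing} would give $\Phi_k(w)=\sum_{j\ge k}(1-u_j)\gamma_{j+1}w^j\in K_k'$. So $0\notin E$, and $q\notin\cC(\omega)$ by \eqref{onlyE}.
\end{enumerate}

Keep $\omega=\omega_k$ and let $\eps$ decrease to $\eps_k$. The argument of $\Phi_k(w)$ converges, while $\log|\Phi_k(w)|\to-\infty$. A continuous lift of $\Psi(\Phi_k(w))$ thus tends to $-\infty$. Cases (1) and (2) alternate infinitely often, so $\cC(\omega_k)$ has infinitely many components.

Both cases are open conditions on $w$. Any finite number of alternations therefore persists for all angles near $\omega_k$, including rational multiples of $2\pi$. \qed

\section{Expansions in complex bases}\label{sbases}

We now prove Theorem \ref{tbases}. Take $\gamma_j\equiv1$, $\sigma=\sigma_1$ and $k=\lfloor\nu\rfloor$. Part (i) is Proposition \ref{pclose} with $\kappa=1$. For part (ii), note that
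$$F_1(T)=\min\{r\log r\mid r\ge0,\ r+T\in\ZZ\}.$$
By convexity of $t\log t$,
\begin{equation}\label{Gmin}
G(T)=\min_{t\ge0}\big(F_1(T+t)+t\log t\big).
\end{equation}
In particular, $G$ is continuous.

Every nonzero complex number can be written as $-cw^s$ with $c>0$ and $s\in\RR$. It lies in $1+K_1$ exactly when $-1-cw^s\in K_1$. In Proposition \ref{pshape}, the point $-1-cw^s$ corresponds to $\xi=\xi_1+cw^{s-k}$. Along a $1$-critical sequence,
\begin{equation}\label{arc}
c\to c_1>0,\quad c|w^{s-k}|\to t\ge0\quad\Rightarrow\quad P(cw^{s-k})\to\Big(t,\ t\log\frac{c_1}t\Big).
\end{equation}
For $t=0$ this uses $|a\im w^{s-k}|\le ye^{-y}$, where $y=\eps(s-k)\ge0$.

\subsection{The necessary condition}
Suppose that $\sigma\le G(\sigma+\nu)-\eta$ and $0\in\Int K_0$ along a sequence. By Lemmas \ref{lpar}(e) and \ref{lgap}, the sequence is $1$-critical. Fix $c\in(1,2)$ with $3\log c<\eta$.

The spiral $\{-cw^s\mid s\in\RR\}$ meets $K_0$. Dividing by the power of $w$ at the first nonzero digit, we find $s$ with $-cw^s\in1+K_1$. Eventually $s>0$, since otherwise Lemma \ref{lsupport}(b), with $\vartheta=\pi+s\omega$, would give $c\le1+o(1)$.

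By Proposition \ref{pshape}(a) and \eqref{target}, the sum
$$(1+o(1))\sigma+ca\im w^{s-k}$$
is bounded below. Both summands are bounded above. Since $s>0$ and $k\omega=\pi-(1+o(1))/a$, the second one would tend to $-\infty$ if $\eps(k-s)\to\infty$. So $\sigma$ and $|w^{s-k}|$ are bounded.

Pass to a subsequence with $\sigma\to Y_0$, $\sigma+\nu-k\to T_0$ and $c|w^{s-k}|\to t$. Proposition \ref{pshape}(a), \eqref{arc} and \eqref{Gmin} give
$$Y_0\ge F_1(T_0+t)+t\log\frac tc\ge G(T_0)-t\log c .$$
Since $Y_0\le0$, the first inequality implies $t\le3$. Hence $Y_0>G(T_0)-\eta$, a contradiction.

\subsection{The sufficient condition}
Suppose that $\sigma\ge G(\sigma+\nu)+\eta$. If $\sigma\ge1$, Proposition \ref{pclose} gives $0\in\Int(1+K_1)$ eventually. We may therefore assume that $\sigma\to Y_0$ and $\sigma+\nu-k\to T_0$, both finite. Then $\mu=1+O(\eps)\to1$. By \eqref{Gmin} there are $t>0$ and $c_0\in(0,1)$ such that
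$$Y_0+t\log(c_0/t)>F_1(T_0+t).$$

We show that eventually every $x\ne0$ has a multiple $w^nx$, $n\in\ZZ$, in $\Int K_0$. This suffices. Indeed, $w\Int K_0\subset\Int K_0$, so by compactness all large $n$ work simultaneously on the annulus $|w|\le|x|\le1$.

If $\Psi(x)\in I$, Corollary \ref{cfill}(a) applies. Otherwise $x=-cw^s$ with $c_0\le c=O(e^{\pi a})$. Equivalently, $x=\rho w^{s'}$ with $\rho=ce^{-\pi a}=O(1)$ and $s'=s-\pi/\omega$. We are free to change $s$ by an integer. For any sequence of such points, a subsequence falls into one of three cases.

\begin{enumerate}
\item $c\to c_1<\infty$. Choose $s$ with $c|w^{s-k}|\to t$. Since $c_1\ge c_0$, Proposition \ref{pshape}(b) and \eqref{arc} give $x-1\in\Int K_1$.
\item $c\to\infty$ and $\rho\le1/2$. Then $\rho/\eps\to\infty$ by Lemma \ref{lpar}(d). Choose $s'\in[0,1)$. The number $1-x$ has modulus $1-\rho+O(\eps)$ and argument $O(\omega)$. By \eqref{numu},
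$$x-1=\frac{y\,w^{\nu+O(1)}}{1-w},\qquad y=1-\rho+O(\eps).$$
Lemma \ref{lfill} gives $x-1\in\Int K_1$.
\item $\rho\to\rho_1\ge1/2$. Choose $s'$ with $|x|\to1/2$. Then $P(x-1)\to(-\frac12,\frac12\log(2\rho_1))$, and Corollary \ref{cfill}(b) gives $x-1\in\Int K_1$.
\end{enumerate}
In each case the chosen multiple lies in $\Int K_0$. This completes the proof of Theorem \ref{tbases}. \qed

\section{Conclusions}

For the angles $2\pi/p$, the range found in \cite{LLV} can be lengthened by a factor of order $\log p$, and full-rotation configurations allow no more. Near the end of the range, controllability depends on whether the short link $f_1$ can be closed into a loop by the later links. This accounts for the constant $\kappa_0$ in \eqref{qstar}.

For angles bounded away from zero we have determined the range only up to constant factors, and we have not made $c$ and $\omega_0$ explicit. We do not know whether $\cC(\omega)$ can have infinitely many components when $\omega$ is a rational multiple of $\pi$.

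\end{document}
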